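\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\f}{\mathbf{f}}
\newcommand{\one}{\mathbf{1}}
\title{Time series motifs determine regular Markov dynamics\\ up to a sharp memory threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which stationary time series can be told apart by the time series motifs of Xie, Han and Zhou. Call a Markov series regular if its densities are continuous, positive and obey a product bound. Among regular series of order at most $2s-3$, the joint law of the size-$s$ motif profiles in overlapping windows determines the series up to an increasing change of variable. The threshold is sharp: some irreversible series of order $2s-2$ has exactly the motif law of white noise. For triadic motifs, and transition densities that are continuous and positive on a closed cube, one moving window of any length $l\ge9$ suffices up to order three. We also prove that regular series of order $r$ are distinguished by the laws of their sliding ordinal patterns of length $3r+3$. Regular first-order series with $C^1$ densities are distinguished by the single-window distributions of the triadic profile, taken over infinitely many lengths. Finally, the limiting profiles of all sizes form a complete invariant of ergodic series without ties whose motif counts grow linearly. Each result gives a necessary and sufficient condition for time reversibility in its class.
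\end{abstract}

\section{Introduction}

Many methods of nonlinear time series analysis replace the data by a combinatorial object \cite{Gao}. Examples are visibility graphs \cite{VG}, horizontal visibility graphs (HVGs) \cite{HVG}, ordinal patterns \cite{BP} and ordinal networks \cite{McC}. Motif statistics of these objects separate different kinds of dynamics in simulations and experiments \cite{Xu,IL}, and their asymmetry serves as a measure of time irreversibility \cite{Irr}. The theory deals mostly with the direct problem of computing the statistics of a given process \cite{HVG,IL,Lac}.

Xie, Han and Zhou \cite{XHZ} introduced time series motifs, which are paths in the HVG labelled by the relative sizes of their points. They computed the frequencies of the six triadic motifs for independent data. They also used these frequencies, in separate windows and in moving windows, to distinguish heartbeat records and market regimes. They proposed that the profile could classify time series and test irreversibility, and gave more numerical evidence in \cite{XHZ2}.

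Whether this proposal can succeed is an inverse problem: when do equal motif statistics force equal dynamics? The closest result we know is due to Bandt and Shiha \cite{BS}; see also \cite{Bandt}. They showed that an ergodic series is determined by its marginal and its ordinal pattern probabilities of all lengths. This uses comparisons between all pairs of observations. A motif of size $s$ compares only points that are at most $s-1$ edges apart.

In this paper we find exactly how much memory such comparisons resolve. We work with regular Markov series, whose densities are continuous, positive and bounded by a product of integrable functions. Within this class, and up to an increasing change of variable, the joint law of the size-$s$ profiles determines every series of order at most $2s-3$. This fails at order $2s-2$ (Theorem~\ref{T1}). So the HVG resolves order one and triadic motifs resolve order three. For transition densities that are continuous and positive on a closed cube, the moving-window procedure of \cite{XHZ} already attains order three.

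We then treat three other kinds of data. These are windows of exactly $s$ points, for regular series of order at most $s/3-1$ (Theorem~\ref{T2}); single windows, for regular first-order series with $C^1$ densities (Theorem~\ref{T3}); and limiting profiles of all sizes, for ergodic series with finite motif densities (Theorem~\ref{T4}). All results concern exact laws, and we claim no convergence rates.

\section{Constructing motif laws}

All series $X=(X_t)_{t\in\mathbb Z}$ are stationary and almost surely have no ties, so the marginal distribution function $F$ is continuous. Two series are \emph{equivalent} if $(F(X_t))_t$ and $(F'(X'_t))_t$ have the same law. No statistic based on order can distinguish equivalent series.

For $i<j$ there is an \emph{edge} $i\to j$ if $x_n<\min(x_i,x_j)$ for all $i<n<j$. Two facts follow directly.
\begin{itemize}
\item[(F1)] On each side, a point has an edge to the nearest higher point, if there is one, and to no other higher point.
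\item[(F2)] If $j>i+1$, then $i\to j$ if and only if $i\to n\to j$ for some $n$ with $x_n<\min(x_i,x_j)$. This \emph{subdividing point} is unique, being the highest point between $i$ and $j$.
\end{itemize}

A \emph{motif} of size $s\ge2$ is a path $i_1\to\dots\to i_s$. Its type is the permutation $\sigma$ listing the ranks of $x_{i_1},\dots,x_{i_s}$, with $1$ the lowest \cite{XHZ}. Let $N_\sigma[a,b]$ count the motifs of type $\sigma$ in the window $[a,b]$. For a window of at least $s$ points, the \emph{profile} $\f[a,b]$ has entries
\[
 f_\sigma[a,b]=N_\sigma[a,b]\Big/\sum_{\tau\in S_s}N_\tau[a,b],\qquad\sigma\in S_s .
\]
The \emph{motif law of size $s$} is the joint law of these profiles over all windows. We call an event \emph{observable} if it is determined by the profiles under consideration.

\begin{lemma}\label{L1}
(i) The size-$s$ profiles of all subwindows of a window with at least $s$ points determine its edges. They also determine the sign of $x_j-x_i$ for every pair in it that is joined by a path of at most $s-1$ edges.

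(ii) Let $s=3$, $l\ge3$ and $x_1>\dots>x_l$. Then the profiles $\f[t,t+l-1]$, $t\ge1$, determine the same information for all pairs $1\le i<j<i+l$.
\end{lemma}

\begin{proof}
(i) A window of $s$ points contains one motif, and its profile gives the full order pattern. For a longer window $[a,b]$, induction settles every pair except $(a,b)$. Then (F2) decides whether $a\to b$. So all paths are known, and the profiles can be converted into counts. The number of motifs of type $\sigma$ from $a$ to $b$ is
\[
 N_\sigma[a,b]-N_\sigma[a+1,b]-N_\sigma[a,b-1]+N_\sigma[a+1,b-1].
\]
Since $b-a\ge s$, a path from $a$ to $b$ with at most $s-1$ edges can be subdivided until it has exactly $s-1$. In that case the displayed number is positive for some $\sigma$, and this $\sigma$ gives the sign of $x_b-x_a$.

(ii) The first window is known. Suppose that the information is known up to time $t-1$, and work inside the window ending at $t$. Put $e_1=t-1$, and let $e_{i+1}$ be the nearest higher point to the left of $e_i$. This gives $e_1,\dots,e_\beta$. The edges into $e_i$ come from $e_{i+1}$, if $i<\beta$, and from $\lambda_i$ lower points whose values decrease in time.

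Let $j$ of the points $e_i$ be lower than $x_t$. The edges into $t$ come from $e_1,\dots,e_{\min(j+1,\beta)}$. Hence the motifs ending at $t$ have counts
\[
 123:\ \lambda_1+\dots+\lambda_j,\quad 213:\ (j-1)^+,\quad
 312:\ \one\{1\le j<\beta\},\quad 321:\ \one\{j\le\beta-2\}.
\]
If $j<\beta$, there are also $\lambda_{j+1}$ motifs of types $132$ and $231$ together. All motifs not ending at $t$ are known.

Suppose that two possibilities $j\le j'$ give the same profile. Their total counts satisfy $N\le N'$. If $j\le\beta-2$, then $N_{321}>0$ and $N_{321}\ge N'_{321}$, which forces $N=N'$. If $j\ge\beta-1$, the edges coincide and again $N=N'$. So all counts agree.

The count of $213$ now gives $j=j'$, unless $(j,j')=(0,1)$. That case is excluded by the count of $312$ if $\beta\ge2$, and by the count of $123$ if $\beta=1$, when $\lambda_1\ge1$. Finally, if $j<\beta$, the count of $132$ locates $x_t$ among the $\lambda_{j+1}$ lower neighbours of $e_{j+1}$. This gives all the required comparisons with $x_t$.
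\end{proof}

\section{Motif laws of Markov time series}

Let $X$ be a Markov series of order $r\ge1$ with values in an open interval $I$. Order $r$ always includes lower orders. Write $p_n$ for the density of $n$ consecutive values, and $k(x_0,\dots,x_r)$ for the transition density to $x_r$.

We call $X$ \emph{regular} if every $p_n$ is continuous and positive on $I^n$, and
\begin{equation}\label{dom}
 p_n(x_1,\dots,x_n)\le g(x_1)\cdots g(x_n)\qquad(n\ge1)
\end{equation}
for some continuous integrable function $g$. This is analogous to Ruelle's bound in statistical mechanics \cite{Ruelle}. There are three basic families of examples.
\begin{itemize}
\item Stationary Gaussian autoregressions. Their covariance matrices have eigenvalues between two positive constants, so one can take $g(x)=Ce^{-cx^2}$.
\item The models $X_t=a(X_{t-r},\dots,X_{t-1})+\xi_t$, with $a$ bounded and continuous, and independent noise having a positive continuous unimodal density $\varphi$. Take $g(x)=\max_{|u|\le\|a\|_\infty}\varphi(x-u)$.
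\item Series on $(0,1)$ for which $k$ extends to a continuous positive function on $[0,1]^{r+1}$. Take $g=\max k$. We call these series \emph{compact}.
\end{itemize}
By positivity, a regular series is ergodic and $k$ has only one stationary law. In particular, one infinite trajectory determines the motif law.

\begin{theorem}\label{T1}
Let $s\ge2$.
\begin{itemize}
\item[(a)] Two regular series of order at most $2s-3$ with the same motif law of size $s$ are equivalent.
\item[(b)] If $s\ge3$ and both series in (a) are compact, it suffices that the joint laws agree on windows of at most $2(s-1)^2+1$ points. For $s=3$ and compact series, it also suffices that the sequences $(\f[t,t+l-1])_t$ have the same law for one fixed $l\ge9$.
\item[(c)] There is an irreversible compact series of order $2s-2$, with a $C^\infty$ transition density, that can be coupled with an independent series so that the two have the same profiles of every size at most $s$ in every window.
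\item[(d)] If both transition densities are real-analytic, then (a) holds for regular series of any finite order.
\end{itemize}
\end{theorem}

The motif law of size two carries the same information as the law of the HVG with its time labels. Indeed, by recurrence and (F1), an edge $i\to j$ rises exactly when it is the longest edge out of $i$.

The proof uses long monotone runs as rulers against which nearby values are measured. Size-$s$ motifs let a ruler measure $s-1$ consecutive values. Two rulers therefore measure $2s-2$ values, which is the number of arguments of $k$ when $r=2s-3$.

\subsection{Monotone runs as rulers}

Put $d(u)=k(u,\dots,u)$. Applying \eqref{dom} to constant sequences and letting $n\to\infty$ gives $d\le g$. So $\Delta=\int_I d$ is finite. Transform the series by the map $x\mapsto\Delta^{-1}\int_{I\cap(-\infty,x)}d$. The result is an equivalent regular series on $(0,1)$ with
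\[
 k(u,\dots,u)=\Delta\le g(u)\qquad(0<u<1).
\]
We call this the \emph{natural scale}. The transformation preserves compactness and analyticity of $k$.

Fix $\kappa\in\{1,2\}$ and $m\ge0$. For each $n$, divide a window of $N=\kappa n+m$ points into $\kappa$ \emph{rulers} of $n$ points each, and $m$ other points. If there are two rulers, the first ends before the second begins. Let $E_n$ be an event that depends only on the order pattern and makes each ruler monotone in a prescribed direction. Write $Q(E_n)$ for its probability under independent uniform data.

\begin{lemma}\label{L2}
Let $X$ be regular and in natural scale, and suppose that $Q(E_n)\ge e^{-o(n)}(n!)^{-\kappa}$. Conditionally on $E_n$, the empirical distribution function of each ruler converges uniformly, in probability, to the identity on $[0,1]$.
\end{lemma}

\begin{proof}
Fix $0<\varepsilon<1/2$. Choose a closed interval $K\subset(0,1)$ with $\int_{K^c}g\le\varepsilon\Delta$, so that $|K|\ge1-\varepsilon$. Let $g_0$ equal $\Delta$ on $K$ and $g$ elsewhere. We claim that on $E_n$, with $C$ independent of $n$,
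\begin{equation}\label{bounds}
 p_N(x)\le Ce^{\varepsilon N}\prod_t g_0(x_t),\qquad
 p_N(x)\ge C^{-1}e^{-\varepsilon N}\Delta^N\quad\text{if }x\in K^N .
\end{equation}

On $E_n$ the sequence splits into at most $2m+2$ monotone pieces, so its total variation is bounded. Consider the transition factors $k$ whose arguments all lie in $K$. By uniform continuity, all but a bounded number of them lie between $\Delta e^{-\varepsilon}$ and $\Delta e^{\varepsilon}$. The exceptions lie between two positive constants. This proves the lower bound.

Within each monotone piece, the positions with values in $K$ form an interval. Call this interval long if it has at least $r$ points. Apply the Markov identity $p(uvw)=p(uv)p(vw)/p(v)$, where $v$ has length $r$, at both ends of every long interval. This writes $p_N$ as a product of densities of long intervals and of the remaining stretches, each stretch being extended by $r$ points into the adjacent long intervals. The denominator has boundedly many factors $p_r$, all evaluated on $K^r$.

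A long interval of length $j$ contributes at most $C(\Delta e^\varepsilon)^j$. On the extended stretches use \eqref{dom}. They contain only boundedly many points of $K$, where $g$ is bounded. This proves the upper bound.

The integral $Z=\int g_0$ lies in $[\Delta,(1+\varepsilon)\Delta]$, and the distribution function of $g_0/Z$ is within $\varepsilon$ of the identity. For independent identically distributed data, the order pattern of a ruler is independent of its empirical distribution. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} bounds the probability of a uniform deviation larger than $y$ by $2e^{-2ny^2}$. Let $B_n$ be the event that some ruler deviates from the identity by more than $\delta>\varepsilon$. Then \eqref{bounds} gives
\begin{align*}
 P(E_n\cap B_n)&\le Ce^{\varepsilon N}Z^N(n!)^{-\kappa}\,2\kappa e^{-2n(\delta-\varepsilon)^2},\\
 P(E_n)&\ge C^{-1}e^{-\varepsilon N}\Delta^N(1-\varepsilon)^NQ(E_n).
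\end{align*}
The ratio is at most $\exp[5\varepsilon N-2n(\delta-\varepsilon)^2+o(n)]$. It tends to zero when $\varepsilon$ is small enough in terms of $\delta$.
\end{proof}

\subsection{Recovering the transition density}

For a word $x$ and a level $c$, put
\[
 w(x_1,\dots,x_n)=\prod_{t=r+1}^nk(x_{t-r},\dots,x_t),\qquad w_c(x)=w(c^r,x,c^r),
\]
where $c^r$ stands for $r$ copies of $c$. The next lemma adapts the expansion of a Markov field around a reference state \cite{Besag}.

\begin{lemma}\label{L3}
Let $X,X'$ be regular series of order $r$ on $(0,1)$. Suppose that there are increasing intervals $J_n$ covering $(0,1)$, and levels $c_n\in J_n$, such that $w_{c_n}$ and $w'_{c_n}$ are proportional on $J_n^{r+1}$. For compact series we allow $J_n=[0,1]$ and $c_n=0$. Then $X$ and $X'$ have the same law.
\end{lemma}

\begin{proof}
Fix $J=J_n$ and $c=c_n$. Let $\psi=\log k-\log k'-\gamma$, with $\gamma$ chosen so that $\psi(c^{r+1})=0$. For $y\in J^r$ define
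\[
 A(y)=\sum_{t=1}^r\psi(c^t,y_1,\dots,y_{r+1-t}),\qquad
 B(y)=\sum_{t=1}^r\psi(y_t,\dots,y_r,c^t).
\]
The sum of $\psi$ along the word $(c^r,x_0,\dots,x_r,c^r)$ is constant by hypothesis. It vanishes when all $x_i=c$. Hence
\[
 A(x_0,\dots,x_{r-1})+\psi(x_0,\dots,x_r)+B(x_1,\dots,x_r)=0 .
\]
When $x_0=c$, the same sum equals $(A+B)(x_1,\dots,x_r)$. So $B=-A$, and on $J^{r+1}$
\begin{equation}\label{cob}
 \log k-\log k'=\gamma+A(x_1,\dots,x_r)-A(x_0,\dots,x_{r-1}).
\end{equation}
This identity determines $\gamma$, and it determines $A$ up to an additive constant. The identities for different $n$ therefore fit together, and \eqref{cob} holds on $(0,1)^{r+1}$ with one continuous function $A$.

After exchanging the two series if necessary, assume $\gamma\ge0$. Put $H=e^A$ and $S_t=(X'_{t+1},\dots,X'_{t+r})$. Integrating $k$ in its last variable gives $E[H(S_1)\mid S_0]=e^{-\gamma}H(S_0)$. So $\min(H(S_t),M)$ is a bounded stationary supermartingale for every $M$. It is then a martingale with constant second moment, and hence is almost surely constant in $t$. Since $(S_0,S_r)$ has a positive density, $H$ is constant. Thus $\gamma=0$ and $k=k'$.
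\end{proof}

\subsection{Windows of all lengths}

\begin{proof}[Proof of Theorem~\ref{T1}(a)]
Put $q=s-1$ and take $r=2q-1$. Write both series in natural scale. Name the consecutive values of a window
\[
 Y_n,\dots,Y_1,\quad b_1,\dots,b_r,\quad x_1,\dots,x_{2q},\quad b'_r,\dots,b'_1,\quad Z_1,\dots,Z_n .
\]
The \emph{reading} of $b_1,\dots,b_r,x_1,\dots,x_q$ is the fraction of the $Y$'s below the point. The reading of the other $x$'s and of the $b'_i$ is the fraction of the $Z$'s below it.

Fix $c\in(0,1)$ and a closed box $R\subset(c,1)^{2q}$ of positive volume. Take $0<\eta<c$ with $R\subset(c+\eta,1)^{2q}$. Let $E_n(R)$ be the event that
\begin{itemize}
\item each of $Y,b,b',Z$ increases with its subscript;
\item the readings of all $b_i$ and $b'_i$ lie in $[c-\eta,c+\eta]$;
\item the vector of readings of $x$ lies in $R$.
\end{itemize}

We check with Lemma~\ref{L1}(i) that $E_n(R)$ is observable. The first condition compares adjacent points. Given that condition, $Y_t<b_i$ exactly when the next point higher than $Y_t$ occurs no later than $b_i$. So the readings of $b$ are known.

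For $j\le q$ the event requires $x_j>b_r$. This can be checked, since these points are joined by $j$ edges. Suppose that it holds, and consider the next point higher than $Y_t$. If this point is one of the $b_i$, then $Y_t<x_j$. If it does not occur by the time of $x_j$, then $Y_t>x_j$. Otherwise it is some $x_i$ with $i\le j$, and the path
\[
 Y_t\to x_i\to x_{i+1}\to\dots\to x_j
\]
has at most $q$ edges. In every case the comparison is known. The right half is symmetric.

By the law of large numbers, $(n!)^2Q(E_n(R))\to((2\eta)^r/r!)^2|R|>0$, so Lemma~\ref{L2} applies. Take two boxes $R,R'$. Let $G_n$ be the event that the empirical distribution functions of both rulers are within $\delta_n$ of the identity. If $\delta_n\to0$ slowly enough, $G_n$ has conditional probability tending to one under both $E_n(R)$ and $E_n(R')$.

The density of the window is $p(Y,b)\,w(b,x,b')\,w(b',Z)$, with all words in time order. Only the middle factor depends on $x$, and the domain of the other variables does not depend on the box. On $G_n$, the entries of $b$ and $b'$ are within $\eta+\delta_n$ of $c$. Also, $x$ ranges over a box whose endpoints are within $\delta_n$ of those of $R$. So the integral over $x$ approaches $\int_Rw_c$, uniformly in the other variables, as $n\to\infty$ and then $\eta\to0$. Therefore
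\begin{equation}\label{inv}
 \lim_{\eta\to0}\limsup_{n\to\infty}
 \left|\frac{P(E_n(R))}{P(E_n(R'))}-\frac{\int_Rw_c}{\int_{R'}w_c}\right|=0 .
\end{equation}
Equal motif laws thus make $w_c$ and $w'_c$ proportional on $(c,1)^{r+1}$, and by continuity on $[c,1)^{r+1}$. Let $c\downarrow0$ and apply Lemma~\ref{L3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}(d)]
Let $r$ bound both orders. Use the same construction with $r+1$ central points, all read against $Y$, and with boxes inside $\{c<x_1<\dots<x_{r+1}<1\}$. The event now forces $(b,x)$ to be one increasing run. So the readings are given by next higher points, and the event is observable for every $s\ge2$. By \eqref{inv}, $w_c$ and $w'_c$ are proportional on an open set. By analyticity they are proportional everywhere, and Lemma~\ref{L3} applies.
\end{proof}

\subsection{Windows of bounded length}

Short windows cannot compare a point with a whole ruler. We use the ruler instead to hold some points near $0$. Any $r$ consecutive such points make the data on their two sides asymptotically independent.

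\begin{proof}[Proof of Theorem~\ref{T1}(b)]
Again take $q=s-1\ge2$ and $r=2q-1$, in natural scale. Fix $M$ and start from a central block $x_1,\dots,x_{2q}$. To its right place $r$ ruler points, a probe $z_1$, $r$ more ruler points, a probe $z_2$, and so on up to $z_{qM}$. Continue with ruler points until there are $n$ of them. Make the mirror arrangement on the left.

Let $E_n$ be the event that both rulers increase away from the block. Successive ruler points are at most two steps apart, so $E_n$ is observable. Also $Q(E_n)=(n!)^{-2}$.

By Lemma~\ref{L2}, the ruler points within distance $r$ of the block or of a probe tend to $0$ in conditional probability. Given the rulers, the block and the probes are independent, since no transition factor involves two of them. As $k$ is continuous and positive on the closed cube, their joint law given $E_n$ converges in total variation. In the limit they are independent. The block has a law $\mu$ with density proportional to $w_0(x)$, and each probe has density proportional to $w_0(z)$. Let $W$ be the distribution function of a probe.

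Put $z_{i-q}=x_{q+i}$ for $1\le i\le q$. Let $D$ be the event that every $z_i\to z_{i+1}$ is an edge, and likewise on the left. Then $P(D\mid E_n)\to1$. On $D$, the points $z_{i-q}$ and $z_i$ are joined by $q$ edges, and they are at most $q(r+1)=2q^2$ steps apart. For integers $0\le n_1,\dots,n_{2q}\le M$, impose
\[
 x_{q+i}<z_i<z_{i+q}<\cdots\quad(n_{q+i}\text{ probes}),\qquad1\le i\le q,
\]
and the mirror conditions on $x_1,\dots,x_q$. By Lemma~\ref{L1}(i), the intersection of these conditions with $D\cap E_n$ is observable from windows of at most $2q^2+1$ points. Its probability given $E_n$ tends to
\[
 \int\prod_{j=1}^{2q}\frac{(1-W(x_j))^{n_j}}{n_j!}\,\mu(dx).
\]
Since $M$ is arbitrary, these moments determine the law of $(W(x_j))_j$ under $\mu$.

Now transform each series by its own $W$. Since $W$ has a continuous positive derivative on $[0,1]$, the series remain compact. In the new scale, $w_0$ is proportional to the density of the law just determined. Lemma~\ref{L3} with $c=0$ gives the first assertion.

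Let $s=3$ and $l\ge9$. For large $n$, the event $E_n$ begins with $l$ decreasing values. This is recognized by $f_{321}=1$ in the first window. All the pairs used above are at most $8<l$ steps apart. So Lemma~\ref{L1}(ii) makes the same events observable from the single window length $l$.
\end{proof}

\subsection{Failure at order $2s-2$}

\begin{proof}[Proof of Theorem~\ref{T1}(c)]
Put $q=s-1$ and choose disjoint closed intervals $J_0<J_1<\dots<J_q$ in $(0,1)$. Choose a smooth function $h(x_{-q},\dots,x_q)$, supported in $\prod_jJ_{|j|}$, such that
\[
 |h|\le\tfrac12,\qquad\int h\,dx_0=0,\qquad h(x_{-q},\dots,x_q)\not\equiv h(x_q,\dots,x_{-q}).
\]
Let $U$ be an independent uniform series. Call $t$ a \emph{pit} if $U_{t+j}\in J_{|j|}$ for all $|j|\le q$. Distinct pits are more than $q$ steps apart. Independently at each pit, resample $U_t$ in $J_0$ with density $(1+h)/|J_0|$, where the other arguments of $h$ are the neighbouring values. Call the resulting stationary series $X$.

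\emph{The profiles are unchanged.} A pit is lower than both adjacent points, so its only edges go to them. Its value affects no other edge: the edge $t-1\to t+1$ is always present, and any other pair enclosing $t$ also encloses one of its higher neighbours. Hence $X$ and $U$ have the same HVG.

The values increase for $q$ steps on each side of a pit $t$. A path through $t$ with at most $q$ edges therefore consists of consecutive points of $[t-q,t+q]$. The pit is its lowest point both before and after resampling. So every motif of size at most $s$ keeps its type.

\emph{The series is compact of order $2q$.} Put $h_t=h(U_{t-q},\dots,U_{t+q})$. Condition on which values lie in $J_0$, and on all other values. The values in $J_0$ are then independent and uniform, and resampling multiplies their densities by $1+h_t$. Thus
\begin{equation}\label{pit}
 p_N(x)=E\Big[\prod_{t=1}^N(1+h_t)\,\Big|\,(U_1,\dots,U_N)=x\Big].
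\end{equation}
For $N\ge2q$, integrating the variables on the two sides separately gives
\[
 p_N(x)=\alpha(x_1,\dots,x_{2q})\,\beta(x_{N-2q+1},\dots,x_N)\prod_{t=q+1}^{N-q}\bigl(1+h(x_{t-q},\dots,x_{t+q})\bigr),
\]
where $\alpha$ and $\beta$ are smooth and positive on the closed cube. So $p_{N+1}/p_N$ is a smooth positive function of the last $2q+1$ variables.

\emph{The series is irreversible.} Take $c$ outside all the $J_i$, and $x\in\prod_jJ_{|j|}$. By \eqref{pit}, the word $(c^{2q},x,c^{2q})$ has density $1+h(x)$. For some $x$ this differs from the density of the reversed word.
\end{proof}

\section{Motif laws for the shortest windows}

In a window of exactly $s$ points, the profile is the ordinal pattern. Even these windows resolve an order proportional to $s$, without compactness. This is a stochastic and ordinal counterpart of delay embedding \cite{Takens}.

\begin{theorem}\label{T2}
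Let $s\ge3r+3$. If the sliding sequences of length-$s$ ordinal patterns of two regular series of order $r$ have the same law, then the series are equivalent.
\end{theorem}

By Theorem~\ref{T1}(c), the statement is false for $2\le s<(r+3)/2$. So the linear dependence on $r$ cannot be improved.

\begin{proof}
Work in natural scale. Insert finitely many blocks into the middle of a ruler of $n$ points, separating successive blocks by $r$ ruler points. Each block is either a singleton or a \emph{large} block of $r+1$ points. Let $E_n$ be the event that the ruler increases. It is observable, and $Q(E_n)=1/n!$.

By Lemma~\ref{L2}, the ruler points near the blocks tend to $c=1/2$ in conditional probability. Given the ruler, the blocks are independent, with densities proportional to
\[
 w(b,y,b')=p(b,y,b')/p_r(b),
\]
where $b,b'$ are the adjacent ruler points. For $b,b'$ near $c^r$, this is at most $C\prod_ig(y_i)$. By dominated convergence, the law of the blocks given $E_n$ tends in total variation to a product of laws with densities proportional to $w_c$.

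Let $\mu$ be the limiting law of a large block, and $W$ the limiting distribution function of a singleton. Comparing a singleton with the adjacent ruler point shows that $W(c)$ is determined by the data.

On $L^2(\mu)$ let $M_i$ be multiplication by $W(y_i)$, and put
\[
 V\phi(y)=\int_{z<y}\phi\,d\mu,\qquad V^*\phi(y)=\int_{z>y}\phi\,d\mu,
\]
with inequalities taken coordinatewise. Consider $\langle1,T_1\cdots T_j1\rangle$, where each $T_a$ is $V$, $V^*$ or some $M_iV$. This is the limiting probability of a sequence of comparisons. The factors $V$ and $V^*$ require the next large block to lie below or above the current one. The factor $M_iV$ requires a singleton below coordinate $i$ of the current block, followed by a large block below the current one. Points compared in this way are at most $3r+2$ steps apart. So all these inner products are determined by the data.

The operator $V^*$ is injective, because a finite signed measure is determined by the masses of orthants. Since $0\le VV^*\le I$, the spectral theorem shows that the contractions
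\[
 \Pi_j=I-(I-VV^*)^j
\]
converge strongly to $I$. Each $\Pi_j$ is a linear combination of words beginning with $V$. The data therefore determine
\[
 \lim_{j\to\infty}\langle1,M_{i_1}\Pi_j\cdots M_{i_m}\Pi_j1\rangle=\int W(y_{i_1})\cdots W(y_{i_m})\,\mu(dy),
\]
and hence the law of $(W(y_i))_i$ under $\mu$.

Transform each series by its own $W$, which preserves regularity. In the new scale, the two weights at the common level $W(c)$ are proportional on $(0,1)^{r+1}$. Lemma~\ref{L3} completes the proof.
\end{proof}

\section{Triadic profiles in a single window}

For heartbeat data, \cite{XHZ} pools the profiles of separate windows, which discards the dependence between windows. For first-order series, the distribution of the six-component profile still suffices if the window length may vary.

\begin{theorem}\label{T3}
Let $X,X'$ be regular first-order series whose densities $p_1,p_2$ are $C^1$. If the triadic profile $\f[1,l]$ has the same distribution under both for infinitely many $l$, then they are equivalent.
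\end{theorem}

\begin{proof}
Write $l=n+2$. For $1\le i\le j\le n-2$, let $\pi^{ij}$ be the order pattern of $Y_n>\dots>Y_1$ followed by $x<y$, with exactly $i$ of the $Y$'s below $x$ and $j$ below $y$. Besides adjacent pairs, its edges are $Y_t\to x$ for $t\le i+1$ and $Y_t\to y$ for $i+1\le t\le j+1$. Its counts are therefore
\begin{equation}\label{cnt}
 (N_{123},N_{132},N_{213},N_{231},N_{312},N_{321})=(i,0,j-1,0,2,n).
\end{equation}

We claim that, for odd $i$, no other pattern of length $l$ has the same profile. Suppose that a pattern has $\lambda$ times these counts. By (F1), a $321$ motif is determined by its last point. So $N_{321}\le n$ and $\lambda\le1$. Since $2\lambda$ and $i\lambda$ are positive integers, $\lambda=1$.

Every point from the third on now ends a $321$ motif. By induction, the first two values are the two largest, in decreasing order. There are no motifs $132$ or $231$, so the sequence first decreases and then increases. By (F1) and (F2), one $312$ motif ends at $t$ if $x_{t-1}<x_t$, and none ends there otherwise. Hence there are exactly two rises. The pattern is thus some $\pi^{i'j'}$, and \eqref{cnt} gives $(i',j')=(i,j)$.

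So $P(\pi^{ij})$ is known for odd $i$. Pass to the natural scale, in which $p_2$ is still $C^1$. Along the available lengths, choose odd $i_n$ with $i_n/n\to u\in(0,1)$. Let $E_n$ be the event that $Y_n>\dots>Y_1$ and exactly $i_n$ of these values lie below $x$. Then $Q(E_n)=1/(n+1)!$. By Lemma~\ref{L2}, $x\to u$ and $Y_{\lfloor vn\rfloor}\to v$ in conditional probability. The Markov property gives, for $u<v<v'<1$,
\[
 \frac1{P(E_n)}\sum_{vn<j\le v'n}P(\pi^{i_nj})\longrightarrow\int_v^{v'}k(u,y)\,dy .
\]

Taking ratios over different intervals removes $P(E_n)$. By continuity, we obtain $p_2(u,v)/p_2(u,u)$ for $v\ge u$. The reversed series is regular and has the same natural scale, and its profile is a fixed rearrangement of $\f$. So we also obtain $p_2(v,u)/p_2(u,u)$ for $v\ge u$.

The right derivatives of these two ratios at $v=u$ add up to $\frac{d}{du}\log p_2(u,u)$. Thus $p_2$ is known up to a constant, which is fixed by $\iint p_2=1$.
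\end{proof}

\section{Limiting profiles of ergodic time series}

We now drop the Markov assumption. Let $\rho_\sigma$ be the expected number of motifs of type $\sigma$ starting at time $0$. We say that $X$ has \emph{finite motif densities} if all $\rho_\sigma$ are finite.

This holds whenever the HVG degree has finite moments of all orders, as it does for independent data \cite{HVG}. The reason is that the number of walks with $j$ edges in a finite graph is at most the sum of the $j$th powers of its degrees \cite{FG}.

For such an ergodic series, $N_\sigma[1,T]/T\to\rho_\sigma$ almost surely. The upper bound is the ergodic theorem, and the lower bound follows by restricting to motifs of bounded span. So each profile has a constant limit $(f_\sigma)_{\sigma\in S_s}$.

For $\tau\in S_m$ and $G\subset\{1,\dots,m-1\}$, let $\tau^G$ be the set of patterns obtained from $\tau$ by inserting, for each $a\in G$, one entry between entries $a$ and $a+1$ that is lower than both.

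\begin{theorem}\label{T4}
Let $X$ be ergodic, without ties and with finite motif densities. For $m\ge2$,
\begin{equation}\label{ie}
 P\bigl((X_1,\dots,X_m)\text{ has pattern }\tau\bigr)
 =\sum_{G}(-1)^{|G|}\sum_{\sigma\in\tau^G}\frac{f_\sigma}{f_{12\cdots(m+|G|)}} .
\end{equation}
Two such series are equivalent if and only if their limiting profiles of all sizes agree. No finite set of sizes suffices.
\end{theorem}

\begin{proof}
By recurrence, every point is almost surely followed by a higher one. By (F1), exactly one increasing motif of each size starts at $0$. Thus $\rho_{12\cdots s}=1$, and $\rho_\sigma=f_\sigma/f_{12\cdots s}$ for $\sigma\in S_s$.

We use inclusion--exclusion, as is done for mesh patterns \cite{BC}; here (F2) makes the sum finite. For a motif of type $\tau$ starting at $0$, let $\chi_a\in\{0,1\}$ count the subdividing points of its $a$th edge. The motif occupies consecutive times exactly when $\prod_a(1-\chi_a)=1$. Expand this product and sum over the motifs. By (F2), the term indexed by $G$ counts the motifs starting at $0$ with type in $\tau^G$. Taking expectations gives \eqref{ie}.

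It remains to apply the argument of \cite{BS}. By the ergodic Glivenko--Cantelli theorem,
\[
 F(X_t)=\lim_{T\to\infty}T^{-1}\#\{1\le u\le T:X_u<X_t\}\quad\text{almost surely}.
\]
So the pattern probabilities determine the law of $(F(X_t))_t$. The converse is immediate. The last assertion follows from Theorem~\ref{T1}(c), since that series has the HVG of independent data and hence finite motif densities.
\end{proof}

\section{Applications}

\subsection{Time irreversibility}

Reversing time reverses every window and every motif type. For triads it exchanges $123$ with $321$, $132$ with $231$, and $213$ with $312$. Call motif data \emph{symmetric} if this operation preserves their law.

\begin{corollary}
In each of the following cases, $X$ is time-reversible if and only if the stated data are symmetric.
\begin{itemize}
\item[(i)] $X$ is regular of order at most $2s-3$: the size-$s$ profiles of all windows, jointly.
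\item[(ii)] $X$ is compact of order at most three: the sequence of triadic profiles in a moving window of one length $l\ge9$.
\item[(iii)] $X$ is regular of order $r$: the sliding sequence of ordinal patterns of length $3r+3$.
\item[(iv)] $X$ is regular of order one, with $p_1,p_2$ of class $C^1$: the triadic profile $\f[1,l]$, separately for infinitely many $l$.
\item[(v)] $X$ is ergodic with finite motif densities: the limiting profiles of all sizes.
\end{itemize}
The bounds on the order in (i) and (ii) cannot be increased.
\end{corollary}

\begin{proof}
The reversed series belongs to the same class and has the same marginal. It is therefore equivalent to $X$ exactly when it has the same law. Apply Theorems~\ref{T1}--\ref{T4} to the pair. Sharpness follows from Theorem~\ref{T1}(c).
\end{proof}

\subsection{Identification from one trajectory}

\begin{corollary}
Let $\mathcal K$ be a set of transition densities of compact series of order three with uniform marginals. Suppose that $\mathcal K$ is compact in the uniform norm, and fix $l\ge9$. If $X$ is equivalent to the series with density $k\in\mathcal K$, then $k$ has an almost surely consistent estimator, in the uniform norm, that uses only the triadic profiles in a moving window of length $l$.
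\end{corollary}

\begin{proof}
List the finite words $B_1,B_2,\dots$ in the finite alphabet of profiles. If $k_n\to k$ uniformly, every weak limit point of the stationary laws is stationary for $k$, and so equals its unique stationary law. Order patterns are continuity sets for that law. Hence $k\mapsto(P_k(B_i))_i$ is continuous. It is injective by Theorem~\ref{T1}(b), so it has a continuous inverse on the image of $\mathcal K$.

The empirical frequencies $\widehat P(B_i)$ converge by ergodicity. A minimizer of $\sum_i2^{-i}|P_k(B_i)-\widehat P(B_i)|$ over $\mathcal K$ therefore converges to the true density.
\end{proof}

\section{Conclusion}

Among regular Markov series, motifs of size $s$ determine the dynamics up to an increasing change of variable through order $2s-3$, and can miss even the direction of time at order $2s-2$. The relative magnitudes recorded by triadic motifs thus raise the resolved order from one, for the HVG, to three. For compact series, a moving window of nine points achieves this.

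The proofs for Markov series use rare events, so they give no practical sample sizes. We do not know whether single-window triadic distributions also determine orders two and three, or whether bounded windows reach the threshold $2s-3$ without compactness. The best constant in Theorem~\ref{T2} is also open.

\end{document}
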